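# High-Energy Centroidal Voronoi Tessellations in the Plane Are Saddle Points of High Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relation between energy and Morse index for centroidal Voronoi tessellations (CVTs) with $N$ distinct generators and constant density, on a flat two-dimensional torus or in a convex polygon. We prove that the energy of a CVT of index $k<N$ is at most $C\,(N/(N-k))^3$ times the global minimum, where $C$ depends only on the shape of the domain. Thus all critical points of index at most $(1-\varepsilon)N$ are optimal up to a factor independent of $N$. The threshold $N$, which is half the number of degrees of freedom, is sharp: the square torus carries CVTs of index $N-1$ whose energy exceeds the minimum by a factor of order $N$. On any fixed flat torus and for all large $N$, every index-1 saddle point has less than 12 times the minimal energy. The proof combines a bound on the number of well-shaped cells of an arbitrary CVT with a count of the unstable directions created by elongated cells.

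**Keywords:** Saddle point, Morse index, transition state, energy landscape, periodic centroidal Voronoi tessellations, quantization, inner parallel bodies

## 1. Introduction

Saddle search methods select critical points by their Morse index. The dimer method [12] looks for one unstable direction, and its extensions look for a prescribed number of them [20]. To interpret such computations, one needs to know where on the energy landscape the critical points of a given index lie. For some random energies the critical points are known to be layered by index [2]. Much less is known for deterministic systems of many interacting points.

Centroidal Voronoi tessellations [6] are a basic example. Zhang and Du [21] applied their constrained shrinking dimer dynamics to the periodic CVT energy, whose landscape was also explored by Zhang, Emelianenko and Du [22]. The test case in [21] has two generators, so that the whole energy surface can be plotted. With $N$ generators the minimal energy has order $1/N$, while some critical points have energy of order one. This leads to the question studied here: how many unstable directions must a critical point have if its energy is far above the minimum?

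Earlier work concerns other parts of the landscape. Global minimizers are well understood asymptotically [9], and the gradient flow has been analyzed near the hexagonal lattice [4]. Low-energy CVTs have been surveyed numerically [8]. Convergence theorems for Lloyd's algorithm [5, 16] produce a critical point, but do not compare its energy with the minimum. The closest result in spirit is that of Mérigot, Santambrogio and Sarrazin [15] for the variant with cells of equal mass. They show that critical points of high energy must have closely spaced generators. We know of no earlier bound on the energy of a CVT saddle point in terms of its index.

We consider constant density on a domain $\Omega$ that is a flat two-dimensional torus or a convex polygon. Our main result, Theorem 4.3, states that a CVT with $N$ distinct generators, energy $E$ and index $k$ satisfies

$$k\ \ge\ N\Big(1-C_\Omega\,(E_{\min}/E)^{1/3}\Big).\tag{1}$$

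Neither nondegeneracy of the Hessian nor a lower bound on the separation of the generators is assumed. The leading term $N$ cannot be improved. We do not know whether the exponent $1/3$ is optimal, but it cannot exceed $1$.

The proof rests on two inequalities. Let $\delta_i$ be the squared diameter of the $i$th cell divided by its area. The centroid condition alone implies $\sum_i\delta_i^{-3}\le|\Omega|^2/E$. The form of the Hessian implies $N-k\le C_\Omega\sum_i\delta_i^{-1}$. Hölder's inequality then gives (1).

Several tools come from other fields. The first inequality uses Maxwell's lifting of an equilibrium stress [14] and inner parallel bodies [18]. Lemma 3.2 is a discrete counterpart of Šverák's quasiconvexity inequality for Hessians [19]. We integrate it against a power weight, as is done in [3] to obtain Burkholder's function; see [1, 10] for the continuum theory. The second inequality counts eigenvalues by a covering argument in the manner of Rozenblum [17].

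Section 2 gives the formulation. Sections 3 and 4 prove the two inequalities and the main theorem. Section 5 treats sharpness and gives an explicit bound for transition states. Section 6 lists the remaining questions.

## 2. Formulation

### 2.1. Centroidal Voronoi tessellations

Let $\Omega$ be a compact convex polygon or a flat torus $\mathbb R^2/\Lambda$. Let $y_1,\dots,y_N\in\Omega$ be distinct generators with Voronoi cells $V_i$. On a torus we extend all data periodically to the plane, so that the cells are convex polygons, and we sum over cells and edges modulo $\Lambda$. Let $d(x)$ be the distance from $x$ to the nearest generator. The energy is

$$E=\int_\Omega d(x)^2\,dx=\sum_{i=1}^N\int_{V_i}|x-y_i|^2\,dx .$$

Its gradient is $\partial E/\partial y_i=2\int_{V_i}(y_i-x)\,dx$. The critical points are therefore the CVTs, in which each $y_i$ is the centroid of $V_i$ [6]. Comparing each cell with a disc of the same area gives

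$$E_{\min}\ge \frac{|\Omega|^2}{2\pi N}.\tag{2}$$

For a planar convex body $V$, put

$$\delta(V)=(\operatorname{diam}V)^2/|V|\ \ge\ 4/\pi .$$

We write $D_i=\operatorname{diam}V_i$ and $\delta_i=\delta(V_i)$. Let $\Omega_0$ be $\Omega$ itself in the polygonal case, and the Voronoi cell of the lattice $\Lambda$ in the periodic case. We set $\delta_\Omega=\delta(\Omega_0)$.

### 2.2. The second variation

Given displacements $v_1,\dots,v_N\in\mathbb R^2$, define

$$v(x)=v_i,\qquad f(x)=v_i\cdot(x-y_i)\qquad\text{for }x\in V_i .$$

On an edge $F=V_i\cap V_j$, let $[f]=v_i\cdot(x-y_i)-v_j\cdot(x-y_j)$. Differentiating the equation of the bisector shows that $F$ moves toward $V_j$ with normal velocity $[f]/|y_i-y_j|$. Differentiating the gradient then shows that the Hessian is $2Q$, where

$$Q=M-B,\qquad M=\int_\Omega|v|^2dx,\qquad B=\sum_{F}\int_F\frac{[f]^2}{|y_i-y_j|}\,ds.\tag{3}$$

Sides of cells lying on $\partial\Omega$ do not contribute to $B$. The edge integrals depend continuously on distinct generators, so $E$ is $C^2$ near every CVT; see [13].

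The *index* $k$ is the largest dimension of a subspace on which $Q$ is negative definite. On a torus, translations lie in the kernel of the Hessian. Removing them by a linear constraint, as in [21], does not change the index.

### 2.3. Facts from convex geometry

Let $V$ be a planar convex body of diameter $D$. We use four classical facts. The first is elementary, the next two are in [18], and the last is Favard's inequality [7].

- **(F1)** Chords perpendicular to a diameter have length at most $2|V|/D$.
- **(F2)** The centroid projects into the middle third of the projection of $V$ onto any line.
- **(F3)** The difference body satisfies $|V-V|\le6|V|$.
- **(F4)** If $g\ge0$ is concave on an interval, then $\langle g^2\rangle\le\frac43\langle g\rangle^2$, where $\langle\cdot\rangle$ denotes the mean.

## 3. Counting Well-Shaped Cells

This section uses only the centroid condition. We attach a number $J$ to each cell, bound the sum of these numbers from above, and bound each of them from below.

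### 3.1. Pairs of parallel polygons

Let $V$ and $W$ be convex polygons with the same outer side normals $n_\sigma$ and with support functions $h_V,h_W$. For $t\ge0$ define

$$K(t)=\{X:X+tV\subset W\}=\{X:\ X\cdot n_\sigma\le h_W(n_\sigma)-t\,h_V(n_\sigma)\ \text{ for all }\sigma\}.\tag{4}$$

Let $t_*$ be the largest $t$ with $K(t)\neq\emptyset$. Then $K(t)$ has interior points exactly when $t<t_*$.

Let $A(t)$ be the signed area of the closed polygon with vertices $w-tq$, where $q,w$ run over corresponding vertices of $V,W$. We define $\mu$ and $G$ by

$$A(t)=|W|-2\mu|V|\,t+|V|\,t^2,\qquad G(t)=A(t)-|K(t)|.$$

Translating $V$ or $W$ changes neither function, and $G=0$ for small $t$.

A side $\sigma$ of $V$ is *active* at time $t<t_*$ if $K(t)$ has a side with normal $n_\sigma$. Let $V_t\supset V$ be the polygon bounded by the lines of the active sides, and put

$$\alpha(t)=|V_t|-|V|\ge0.$$

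No three side lines of $V$ are concurrent. Hence any three of the lines in (4) are concurrent for at most one $t$. We exclude these finitely many times and call the other times in $(0,t_*)$ *regular*. At a regular time the inactive lines miss $K(t)$, and the active set is locally constant.

**Lemma 3.1.** *For all $t\ge0$ we have $G(t)\le|V|(t-\mu)_+^2$. If $V$ has no parallel sides, then*

$$3\int_0^\infty\frac{G(t)}{t^4}\,dt=\frac{|V|}{t_*}-\int_0^{t_*}\frac{\alpha(t)}{t^2}\,dt.\tag{5}$$

**Proof.** The derivative of $|K(t)|$ is $-\sum_\sigma h_V(n_\sigma)\,l_\sigma(t)$, where the $l_\sigma$ are the side lengths of $K(t)$. It is continuous on $[0,t_*)$. Near a regular time, the vertices of $K(t)$ move with constant velocities equal to minus the vertices of $V_t$. So the second derivative of $|K(t)|$ is $2|V_t|$, and $G''=-2\alpha\le0$.

It follows that $G\le0$ on $[0,t_*]$, and in particular $A(t_*)\le0$. For $t\ge t_*$ we then have

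$$G(t)=A(t)\le |V|\big((t-\mu)^2-(t_*-\mu)^2\big)\le|V|(t-\mu)_+^2 .$$

If $V$ has no parallel sides, then $K(t_*)$ is a point and all $l_\sigma(t)$ tend to zero as $t\uparrow t_*$. Thus $G$ is $C^1$ on $[0,\infty)$, with $G''=2|V|$ for $t>t_*$. Two integrations by parts give $\int t^{-4}G=\frac16\int t^{-2}G''$, which is (5). □

### 3.2. Stress polygons and a covering inequality

Suppose that $V$ has its centroid at the origin. By Green's formula, the vector-valued line integral $\oint_{\partial V}|x|^2dx$ vanishes. Hence there is a map $\Gamma$ on $\partial V$ with

$$d\Gamma=|x|^2\,dx .$$

Its image bounds a convex polygon $W$ with the same side normals as $V$. We call $W$ the *stress polygon* of $V$. With $\Gamma_t(x)=\Gamma(x)-tx$ we have

$$A(t)=\frac12\oint_{\partial V}\Gamma_t\times d\Gamma_t,\qquad \mu|V|=\frac12\oint_{\partial V}|x|^2\,x\times dx=2\int_V|x|^2.\tag{6}$$

Using this pair $(V,W)$, we define

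$$J(V)=\int_0^\infty t^{-4}G(t)\,dt .$$

For the cells of a CVT these quantities carry the subscript $i$.

**Lemma 3.2.** *Every CVT satisfies*

$$\sum_iJ(V_i)\le\frac{|\Omega|^2}{6E}.$$

**Proof.** Put $\bar\mu=2E/|\Omega|$. Since $\int_{\bar\mu}^\infty t^{-4}(t-\bar\mu)^2dt=1/(3\bar\mu)$, it suffices to prove

$$\sum_iG_i(t)\le|\Omega|\,(t-\bar\mu)_+^2\qquad(t\ge0).\tag{7}$$

The form $d(x)^2dx$ has zero integral around each cell. It therefore has a single primitive $\Gamma$ on the union of all cell boundaries, and $\Gamma(\partial V_i)=\partial W_i$.

Fix $t$. We assign heights $\varphi(y_i)$ to the generators by requiring, on each edge,

$$\varphi(y_j)-\varphi(y_i)=\Gamma_t(x)\cdot(y_j-y_i),\qquad x\in V_i\cap V_j .\tag{8}$$

The right side does not depend on $x$, because $\Gamma_t$ moves parallel to the edge. Around an interior Voronoi vertex $x$ these increments sum to zero, since all of them can be evaluated at $x$. The polygon and the plane are simply connected, so the heights exist.

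By (8), the inequality in (4) that belongs to the edge $V_i\cap V_j$ reads

$$\varphi(y_i)-X\cdot y_i\le\varphi(y_j)-X\cdot y_j .$$

Consequently, if $y_i$ minimizes $\varphi(y)-X\cdot y$ over all generators, then $X$ satisfies every inequality defining $K_i(t)$, except possibly those from sides on $\partial\Omega$.

*The polygonal case.* The curve $\Gamma(\partial\Omega)$ bounds a convex polygon $W_\Omega$ with the same normals as $\Omega$. Let $A_\Omega,K_\Omega,G_\Omega$ refer to this pair. Interior edges cancel in (6), so $\sum_iA_i=A_\Omega$. Comparing the coefficients of $t$ shows that the parameter $\mu$ of this pair is $\bar\mu$.

The inequalities from sides on $\partial\Omega$ are those defining $K_\Omega(t)$. Hence the sets $K_i(t)$ cover $K_\Omega(t)$. This gives $\sum_iG_i\le G_\Omega$, and (7) follows from Lemma 3.1.

*The periodic case.* There is a matrix $L$ such that $\Gamma(x+\lambda)=\Gamma(x)+L\lambda$ for all $\lambda\in\Lambda$. Put $L_t=L-tI$. By (8),

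$$\varphi(y+\lambda)-\varphi(y)=L_t\lambda\cdot y+c_\lambda$$

for constants $c_\lambda$. These satisfy $c_{\lambda+\lambda'}=c_\lambda+c_{\lambda'}+L_t\lambda'\cdot\lambda$. So $L$ is symmetric, and $\varphi(y)=\frac12L_ty\cdot y+O(1+|y|)$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $L$.

Extend $\Gamma$ to a Lipschitz map of the plane with $\Gamma(x)-Lx$ periodic. By Stokes' formula,

$$\sum_iA_i(t)=\int_\Omega\det\nabla\Gamma_t=|\Omega|\det L_t .$$

Comparing the coefficients of $t$ gives $\lambda_1+\lambda_2=2\bar\mu$.

If $t<\lambda_2$, then $\varphi(y)-X\cdot y$ attains its minimum for every $X$. The translates of $K_1(t),\dots,K_N(t)$ by the lattice $L_t\Lambda$ therefore cover the plane. Hence $\sum_i|K_i(t)|\ge|\Omega|\det L_t$, that is, $\sum_iG_i(t)\le0$. If $t\ge\lambda_2$, then

$$\sum_iG_i(t)\le\sum_iA_i(t)=|\Omega|(t-\lambda_1)(t-\lambda_2)\le|\Omega|(t-\bar\mu)_+^2.\qquad\square$$

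### 3.3. The contribution of one cell

The function $G$ generally changes sign, and for elongated cells its positive and negative contributions to $J$ can nearly cancel. We now show that $J$ is always positive. In this subsection $V$ is a convex polygon with centroid $0$ and diameter $D$, $W$ is its stress polygon, and

$$\kappa=\frac{|V|^2}{4D^2}.$$

**Lemma 3.3.** *Let $\nu$ be a unit vector, let $p\in\mathbb R$, and put $m(p)=\int_{V\cap\{x\cdot\nu>p\}}x\cdot\nu\,dx$. Then $m(p)\ge0$ and $p^2+3m(p)/D\ge\kappa$. In particular, $|x|^2\ge\kappa$ on $\partial V$.*

**Proof.** Nonnegativity is clear for $p\ge0$, and it follows from $\int_Vx\cdot\nu=0$ for $p<0$. All sections of $V$ have length at most $D$. Hence

$$m(0)=\frac12\int_V|x\cdot\nu|\ge\frac{|V|^2}{8D}=\frac{D\kappa}2,\qquad m(p)\ge m(0)-\frac{Dp^2}2 .$$

Thus $p^2+3m(p)/D\ge p^2+\frac32(\kappa-p^2)_+\ge\kappa$. For a supporting line we have $m(p)=0$, which gives the last assertion. □

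**Lemma 3.4.** *We have $t_*\le\frac19\big(D^2+4|V|^2/D^2\big)$.*

**Proof.** Choose coordinates so that a diameter lies on the line $x_2=p$, with $p\ge0$. Then

$$V=\{p-g_1(x_1)\le x_2\le p+g_2(x_1)\},$$

where $g_1,g_2\ge0$ are concave on an interval of length $D$. The horizontal width of $W$ is $\int\big(x_1^2+(p+g_2)^2\big)dx_1$, and it is at least $t_*D$. Therefore

$$t_*\le\langle x_1^2\rangle+\langle(p+g_2)^2\rangle .$$

By (F2), $\langle x_1^2\rangle\le D^2/12+D^2/36=D^2/9$.

Put $H=|V|/D$, and write $\langle g_1\rangle=uH$ and $\langle g_2\rangle=(1-u)H$. The centroid condition gives $2pH=\langle g_1^2\rangle-\langle g_2^2\rangle$. By (F4), $p\le\frac23u^2H$. Using the centroid condition and (F4) again,

$$\langle(p+g_2)^2\rangle=p^2+(1-u)\langle g_1^2\rangle+u\langle g_2^2\rangle\le\tfrac49H^2\big(u^4+3u(1-u)\big).$$

The last bracket equals $1-(1-u)\big((1-u)^2+u^3\big)$, which is at most $1$. □

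**Lemma 3.5.** *With $\delta=\delta(V)$, we have*

$$J(V)\ge\frac{27\,\delta}{4(\delta^2+4)^2}.$$

**Proof.** *Step 1: reduction.* For $t<\kappa$, Lemma 3.3 gives $|x|^2-t>0$ on $\partial V$. Then $\Gamma_t$ traces a convex polygon, which is $\partial K(t)$. Hence $t_*\ge\kappa$, and $G=\alpha=0$ on $[0,\kappa)$.

Perturb the vertices of $V$ slightly and move the centroid back to $0$. As the perturbation tends to zero, the functions $G$ converge for $t\ne t_*$. They vanish on $[0,\kappa/2]$ and are uniformly $O(1+t^2)$. So $J$ converges, and we may assume that $V$ has no parallel sides.

*Step 2: an inscribed polygon.* For $t<t_*$ define

$$C(t)=\{x\in\partial V:\Gamma_t(x)\in K(t)\},\qquad\beta(t)=|V|-|\operatorname{conv}C(t)| .$$

The condition $x\in C(t)$ means that $\Gamma(x)+t(V-x)\subset W$. By convexity, $C(t)$ decreases with $t$. Thus $\beta$ is nondecreasing, and it vanishes on $[0,\kappa)$.

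Let $t$ be regular, and orient $\partial V$ counterclockwise. Inactive sides contain no point of $C(t)$. On an active side, $\Gamma_t$ moves continuously along the corresponding line of (4). It starts and ends where this line meets the lines of the two neighboring sides, and the corresponding side of $K(t)$ lies between those two points. Hence the first and last points of $C(t)$ on the active side are mapped to the initial and terminal vertices of that side of $K(t)$.

Consider consecutive active sides $\sigma,\sigma'$. Let $x$ be the last point of $C(t)$ on $\sigma$, let $x'$ be the first point of $C(t)$ on $\sigma'$, and let $q$ be the intersection of the lines of $\sigma$ and $\sigma'$. Then

$$\Gamma_t(x)=\Gamma_t(x')\ \text{ is a vertex of }K(t),\text{ and it moves with velocity }-q.\tag{9}$$

If $\sigma,\sigma'$ are adjacent, then $x=x'=q$. Otherwise $q\notin V$, and $x,q,x'$ span a triangle $T$. These triangles fill $V_t\setminus\operatorname{conv}C(t)$, so

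$$\sum_T|T|=\alpha(t)+\beta(t).\tag{10}$$

The points $x,x'$ move monotonically away from $q$, so they are differentiable for almost every $t$. Differentiating (9) gives

$$(|x|^2-t)\,\dot x=x-q,\qquad(|x'|^2-t)\,\dot x'=x'-q .$$

In particular $|x|^2>t$ and $|x'|^2>t$. Computing the area swept by the chord $xx'$, we obtain

$$\beta'(t)=\sum_T|T|\left(\frac1{|x|^2-t}+\frac1{|x'|^2-t}\right)\ge\sum_T\frac{4|T|}{|x|^2+|x'|^2-2t}.\tag{11}$$

*Step 3: a chord estimate.* Let the chord $xx'$ have length $l$ and midpoint $c$. Let $\nu$ be its unit normal pointing toward $q$, and let $m=m(c\cdot\nu)$ be as in Lemma 3.3.

By (9), $\int(|\xi|^2-t)\,d\xi=0$ along the arc of $\partial V$ from $x$ to $x'$. Take the component parallel to the chord, and apply Green's formula to the region between the arc and the chord. This gives

$$t=|c|^2+\frac{l^2}{12}+\frac{2m}{l}.$$

Since $|x|^2+|x'|^2=2|c|^2+l^2/2$ and $l\le D$, Lemma 3.3 yields

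$$|x|^2+|x'|^2-2t=4\Big(t-|c|^2-\frac{3m}l\Big)\le4(t-\kappa).$$

Together with (10) and (11), this shows that

$$\alpha\le(t-\kappa)\beta'-\beta\qquad\text{almost everywhere on }(\kappa,t_*).$$

*Step 4: integration.* Put $\beta_*=\lim_{t\uparrow t_*}\beta(t)\le|V|$. Since $\beta$ is nondecreasing, $\beta'dt\le d\beta$ as measures. Integration by parts gives

$$\int_0^{t_*}\frac{\alpha}{t^2}\,dt\le\int_{[\kappa,t_*)}\frac{t-\kappa}{t^2}\,d\beta-\int_\kappa^{t_*}\frac\beta{t^2}\,dt=\frac{\beta_*}{t_*}-\kappa\int_{[\kappa,t_*)}\frac{d\beta}{t^2}\le\beta_*\frac{t_*-\kappa}{t_*^2}.$$

By (5), $3J(V)\ge\kappa|V|/t_*^2$. Finally, $\kappa=|V|/(4\delta)$, and Lemma 3.4 says that $t_*\le|V|(\delta^2+4)/(9\delta)$. The claim follows. □

Lemmas 3.2 and 3.5 give the first of our two inequalities. For its second form we use $\delta_i\ge1$, so that $(\delta_i^2+4)^2\le25\delta_i^4$.

**Theorem 3.6.** *Every CVT with constant density on a convex polygon or a flat two-dimensional torus satisfies*

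$$\sum_i\frac{\delta_i}{(\delta_i^2+4)^2}\le\frac2{81}\,\frac{|\Omega|^2}{E},\qquad\text{and hence}\qquad\sum_i\delta_i^{-3}\le\frac{|\Omega|^2}E .$$

## 4. Counting Unstable Directions

By Theorem 3.6, most cells of a high-energy CVT are elongated. We now show that such cells supply almost one unstable direction each.

### 4.1. A Poincaré inequality across Voronoi edges

For an open set $U\subset\Omega_0$, let $M(U)$ and $B(U)$ be the integrals in (3) restricted to $U$. Let $f_U$ be the mean of $f$ over $U$.

**Lemma 4.1.** *Let $x_0\in\Omega_0$, $d_0=d(x_0)>0$ and $0<\theta\le\frac12$. Let $U$ be the interior of the intersection of $\Omega_0$ with the disc of radius $r=\theta d_0$ about $x_0$. Then*

$$\int_U|f-f_U|^2\le48\,\theta\,d_0^2\,\big(M(U)+B(U)\big).$$

**Proof.** For almost every pair $x,x'\in U$, the segment from $x$ to $x'$ avoids the Voronoi vertices and crosses the edges transversally. Let $e$ be its direction. When it passes from $V_i$ to $V_j$ through an edge with unit normal $n$, we have

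$$e\cdot(y_j-y_i)=|y_j-y_i|\,|e\cdot n|>0 .$$

These numbers telescope along the segment. Their sum is at most $d(x)+|x-x'|+d(x')\le4d_0$. Since $\nabla f=v$ inside the cells, the Cauchy–Schwarz inequality gives

$$|f(x)-f(x')|^2\le4r\int_{[x,x']}|v|^2\,ds+8d_0\sum_{\text{crossings}}\frac{[f]^2}{|y_j-y_i|\,|e\cdot n|}.$$

On the right, enlarge the segment to the full chord of $U$ that contains it. Fix $\xi=x'-x$ and integrate over $x\in U\cap(U-\xi)$. Each chord has length at most $2r$, and the transverse measure on an edge is $|e\cdot n|\,ds$. The integral is therefore at most $2r\big(4rM(U)+8d_0B(U)\big)$.

Now integrate over $\xi\in U-U$ and use (F3):

$$\int_U|f-f_U|^2=\frac1{2|U|}\iint_{U\times U}|f(x)-f(x')|^2\le24r^2M(U)+48\,r\,d_0B(U).\qquad\square$$

### 4.2. A lower bound for the index

**Theorem 4.2.** *There is an absolute constant $C_1$ such that every CVT with constant density on a convex polygon or a flat two-dimensional torus has index*

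$$k\ge N-C_1\,\delta_\Omega\sum_i\delta_i^{-1}.$$

**Proof.** *Step 1: one direction per cell.* Choose a unit vector $e_i$ such that

$$\int_{V_i}\frac{(e_i\cdot(x-y_i))^2}{|x-y_i|^2}\,dx\ge\frac{|V_i|}2 .$$

One of the two coordinate vectors has this property. We consider the $N$-dimensional space of displacements $v_i=c_ie_i$, with $c_i\in\mathbb R$.

Let $S$ be the union of the sets $\{x\in V_i:d(x)\ge D_i/16\}$. In the periodic case we take the part of this periodic set that lies in $\Omega_0$. By (F1), the omitted part of $V_i$ has area at most $(D_i/8)(2|V_i|/D_i)=|V_i|/4$. Hence

$$\int_S\frac{f^2}{d^2}\ge\frac M4,\qquad\int_S\frac1{d^2}\le256\sum_i\delta_i^{-1}.\tag{12}$$

*Step 2: a covering.* Set $\theta=10^{-6}$. The set $S$ is compact. By Vitali's lemma, it is covered by finitely many discs with centers $x_0\in S$ and radii $\theta d(x_0)$, such that the concentric discs of one third the radius are disjoint.

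If a covering disc contains a point $x$, then $\frac23d(x)\le d(x_0)\le2d(x)$. The corresponding small disc has radius at least $\frac29\theta d(x)$ and lies within distance $\frac83\theta d(x)$ of $x$. Thus no point lies in more than $144$ covering discs.

Let $\mathcal U$ be the family of the associated sets $U$ from Lemma 4.1. On each of them, $\frac12d_0\le d\le\frac32d_0$.

*Step 3: linear constraints.* Call $U\in\mathcal U$ *dense* if $|S\cap U|\ge\theta|U|$. We impose the condition $f_U=0$ for every dense $U$.

The closure of $U$ contains the image of $\Omega_0$ under the homothety with center $x_0$ and ratio $\theta d_0/\operatorname{diam}\Omega_0\le1$. So $|U|\ge\theta^2d_0^2/\delta_\Omega$. Every dense set therefore satisfies

$$\int_{S\cap U}d^{-2}\ge\frac{4\theta^3}{9\delta_\Omega}.$$

By (12) and the overlap bound, there are at most $C_1\delta_\Omega\sum_i\delta_i^{-1}$ constraints, with $C_1$ absolute.

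*Step 4: negativity.* Since $|f|\le d\,|v|$, we have $f_U^2\le\frac94d_0^2M(U)/|U|$. Under the constraints, every $U\in\mathcal U$, dense or not, thus satisfies

$$|S\cap U|\,f_U^2\le\tfrac94\,\theta\, d_0^2\,M(U).$$

By Lemma 4.1,

$$\int_{S\cap U}\frac{f^2}{d^2}\le\frac8{d_0^2}\left(\int_U|f-f_U|^2+|S\cap U|\,f_U^2\right)\le402\,\theta\,\big(M(U)+B(U)\big).$$

Summing over $\mathcal U$ and using (12), we get

$$\frac M4\le144\cdot402\,\theta\,(M+B)\le\frac{M+B}{12}.$$

Hence $B\ge2M$ and $Q\le-M$. So $Q$ is negative definite on the constrained subspace, whose dimension is at least $N-C_1\delta_\Omega\sum_i\delta_i^{-1}$. □

### 4.3. Energy and index

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\Omega$ be a convex polygon or a flat two-dimensional torus. Every CVT of $\Omega$ with constant density, $N$ distinct generators and index $k<N$ satisfies*

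$$E\le C\,\delta_\Omega^3\,\frac{|\Omega|^2N^2}{(N-k)^3}\le2\pi C\,\delta_\Omega^3\left(\frac N{N-k}\right)^3E_{\min}.$$

**Proof.** By Theorem 4.2, Hölder's inequality and Theorem 3.6,

$$N-k\le C_1\delta_\Omega\,N^{2/3}\Big(\sum_i\delta_i^{-3}\Big)^{1/3}\le C_1\delta_\Omega\,N^{2/3}\big(|\Omega|^2/E\big)^{1/3}.$$

This gives the first inequality, and (2) gives the second. □

Inequality (1) follows, since it is trivial when $k\ge N$.

## 5. Examples and Applications

### 5.1. Sharpness of the threshold

On the unit square torus, take the rectangular grid with $n_1\times n_2$ generators, where $n_1\le n_2$. Put $a=1/n_1$ and $b=1/n_2$. This is a CVT with $N=n_1n_2$ and $E=(a^2+b^2)/12$. Write $\Delta v=(\Delta v^1,\Delta v^2)$ for the difference of neighboring displacements. Then (3) becomes

$$Q=\sum_{\text{horizontal pairs}}\Big[\frac{ab}4(\Delta v^1)^2-\frac{b^3}{12a}(\Delta v^2)^2\Big]+\sum_{\text{vertical pairs}}\Big[\frac{ab}4(\Delta v^2)^2-\frac{a^3}{12b}(\Delta v^1)^2\Big].$$

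At the discrete wave number $(j_1,j_2)$, the two eigenvalues are

$$a^3b\,(s_1^2-s_2^2/3),\qquad ab^3\,(s_2^2-s_1^2/3),\qquad\text{where } s_\nu=n_\nu|\sin(\pi j_\nu/n_\nu)| .$$

At most one of them is negative. So $N-k$ is the number of wave numbers with $s_1/\sqrt3\le s_2\le\sqrt3\,s_1$.

For $n_1=1$ only $(0,0)$ qualifies. Then $k=N-1$ and $E\ge1/12$, whereas $E_{\min}$ has order $1/N$. Thus the threshold $N$ in Theorem 4.3 is sharp.

For general $n_1$, choose representatives with $|j_2|\le n_2/2$. The condition then forces $|j_2|\le n_1$. It holds whenever $0\le\frac23j_1\le j_2\le j_1\le n_1/2$, since in that range $\frac23s_1\le s_2\le\frac\pi2s_1$. Hence, up to absolute constants,

$$N-k\asymp n_1^2\asymp\sum_i\delta_i^{-1},\qquad\frac E{E_{\min}}\asymp\frac N{N-k}.$$

So Theorem 4.2 is sharp up to its constant on these grids. The power $3$ of $N/(N-k)$ in Theorem 4.3 cannot be replaced by a power smaller than $1$.

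### 5.2. Transition states of the periodic energy

Dimer-type methods aim at saddle points of small index. For these, the large constant in Theorem 4.2 can be avoided by moving one generator at a time.

**Theorem 5.1.** *Let $\Omega$ be a flat two-dimensional torus whose shortest period has length $\ell$. Consider a CVT with constant density and index $k$, and put $n_0=7k+18|\Omega|/\ell^2$. If $N>n_0$, then*

$$E\le\frac{256}{81\sqrt3}\,\frac{|\Omega|^2}{N-n_0}.$$

*If $N\ge23\,n_0$, then $E<12\,E_{\min}$.*

**Proof.** Call a cell *unstable* if some displacement of its generator alone makes $Q$ negative. Displacements of pairwise nonadjacent cells are orthogonal for $Q$. The adjacency graph of distinct cells embeds in the torus, so it can be colored with seven colors [11]. Hence there are at most $7k$ unstable cells.

Let $V$ be any other cell, with its generator at the origin. Let $\Sigma\subset\partial V$ consist of the sides that $V$ does not share with its own translates. On each side, let $p$ be the distance from its line to the origin. By (3),

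$$\int_\Sigma\frac{(x\cdot e)^2}p\,ds\le2|V|\qquad\text{for every unit vector }e.\tag{13}$$

Suppose first that $\Sigma\ne\partial V$. Summing (13) over two orthogonal directions and using $p\le|x|$ gives $\int_\Sigma|x|\,ds\le4|V|$. Let $r=\min_{\partial V}|x|$. The boundary reaches distance $\ell/2$ from the origin, and all its points at smaller distance belong to $\Sigma$. If $r<\ell/2$, it passes between the radii $r$ and $\ell/2$ at least twice. In either case $\int_\Sigma|x|\,ds\ge\ell^2/4-r^2$. Since $\pi r^2\le|V|$, we obtain $|V|\ge\ell^2/18$. There are at most $18|\Omega|/\ell^2$ such cells.

At least $N-n_0$ cells remain, and each has $\Sigma=\partial V$. Take the $x_1$-axis parallel to a diameter of such a cell. Since $\oint p\,ds=2|V|$, (13) and the Cauchy–Schwarz inequality give $\oint|x_1|\,ds\le2|V|$. On the other hand,

$$\Big(\oint|x_1|\,ds\Big)^2\ge\Big(\oint|x_1|\,|dx_1|\Big)^2+\Big(\oint x_1\,dx_2\Big)^2\ge\frac{D^4}4+|V|^2 .$$

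Thus $\delta(V)\le2\sqrt3$.

The function $\delta/(\delta^2+4)^2$ decreases for $\delta\ge4/\pi$. Each remaining cell therefore contributes at least $\sqrt3/128$ to the first sum in Theorem 3.6. This proves the first assertion. The second follows from (2), because $2\pi\cdot\frac{256}{81\sqrt3}\cdot\frac{23}{22}<12$. □

On the square torus, for example, every index-1 saddle point with $N\ge575$ distinct generators has energy below $12E_{\min}$. This applies to any such transition state found by the dynamics of [21], whatever the initial condition.

## 6. Conclusion

For constant density on a flat two-dimensional torus or a convex polygon, the index of a CVT controls its energy up to half the dimension of the configuration space. Along any sequence of CVTs of a fixed domain with $E/E_{\min}\to\infty$, the index is at least $(1-o(1))N$. Rectangular grids show that this is best possible. A saddle search with target index at most $(1-\varepsilon)N$ can therefore find only CVTs whose energy has the optimal order.

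Several questions remain open. The best power of $N/(N-k)$ in Theorem 4.3 lies between $1$ and $3$, and we have not determined it. We also do not know whether the index of a high-energy CVT is always at most $(1+o(1))N$. Finally, Section 3 uses both the constant density and the two-dimensional geometry to construct the map $\Gamma$, so variable densities and higher dimensions are not covered.
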